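# BIAS OPTIMALITY WITH A GAIN TOLERANCE: A SQUARE-ROOT LAW FOR UNIFORMLY ERGODIC MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a finite Markov decision process (MDP) with rewards in $[0,1]$, we maximize the bias over the randomized stationary policies whose gain is within $\varepsilon$ of the optimum. For $\varepsilon=0$, one efficiently computable policy is optimal at every state. We determine how much of this survives for $\varepsilon>0$. Under a one-step Doeblin condition with constant $1/\tau$, and unless P = NP, the least additive error that can be guaranteed in polynomial time at a given state is $(1+o(1))\,\tau\sqrt{\varepsilon\ln 2}$ as $\varepsilon\to0$ and $\tau\to\infty$. The lower bound holds even when every policy meets the tolerance. The worst-case error of using one policy at all states has the same order, with no complexity assumption. For multichain MDPs the law fails: both errors can be proportional to the mixing time, however small $\varepsilon$ is.

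**Keywords:** Markov decision processes, Bias optimal, Gain tolerance, Hardness of approximation

## 1. INTRODUCTION

This paper takes up the theory of bias optimality in (Cao & Zhang, 2005). That work compares the biases of two policies with equal gains, and derives a policy iteration algorithm that maximizes the bias over the gain-optimal policies at all states simultaneously. For ergodic chains, it also shows that this is a gain optimization problem with a new reward function.

These results need exact ties in the gain. An arbitrarily small change in the data can break a tie and disqualify a policy with much better transient performance. It is therefore natural to admit every policy whose gain is within $\varepsilon$ of the optimum. We ask how far the theory extends to this problem.

The case $\varepsilon=0$ is treated in (Veinott, 1966; Denardo, 1970; Lewis & Puterman, 2001; Cao & Zhang, 2008). Boone and Tuynman (2025) introduce a tolerance into policy iteration and recover the exact optimum once the tolerance is small enough for the model. Yu and Heidt (2026) approximate bias-optimal policies in multichain models. In these works the benchmark is the best bias among exactly gain-optimal policies. NP-hardness is known for deterministic policies under constraints or lexicographic slack (Feinberg, 2000; Pineda et al., 2015), and for stationary policies with two discount factors (Bahmani et al., 2026). We know of no earlier upper or lower bound on the approximability of the bias under a gain tolerance.

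There are three contributions. The first two concern MDPs that satisfy a one-step Doeblin condition with constant $1/\tau$. They involve an explicit number $W$ with $W/\tau^2\to\ln2$.

First, we give a polynomial-time algorithm whose error at a given state is at most
$$(1+1/n)\sqrt{W\varepsilon}+\tau\varepsilon\,(4+\ln(1/\varepsilon)),$$
where $n$ is the number of policies examined. For $n=1$, the same policy serves all states. By comparison, a bias-optimal policy can have error $\tau/4$ for arbitrarily small $\varepsilon$.

Second, for $\varepsilon\le1/8$ we prove that guaranteeing any fixed error below $(1-1/\tau)\sqrt{W\varepsilon}$ is NP-hard. Thus the algorithm has the asymptotically best leading constant. The hardness persists with randomized policies and a vacuous gain constraint, so it comes from the bias itself.

Third, we show that an error of order $T\sqrt\varepsilon$ is attainable whenever all stationary policies are unichain with mixing time $T$. For multichain models the worst-case error is of order $T$, unless the tolerance is enlarged.

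Section 2 sets up the problem, and Section 3 derives a bias difference formula for unequal gains. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 treats the multichain case, and Section 7 concludes.

## 2. FUNDAMENTAL THEORY

Consider an MDP with a finite state space $S$, finite action sets, transition probabilities $p_a(s,j)$ and rewards $r(s,a)\in[0,1]$. A *policy* is stationary and may be randomized. In computational statements all data are rational. We use the standard theory of discounted MDPs and their linear programs (Puterman, 1994, Chapter 6).

A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$ and Cesàro limit $P_\pi^*$. Its gain $\eta_\pi$ and bias $g_\pi$ are determined by
$$\eta_\pi=P_\pi^*r_\pi,\qquad (I-P_\pi)g_\pi+\eta_\pi=r_\pi,\qquad P_\pi^*g_\pi=0. \tag{1}$$
Let $\eta^*$ be the optimal gain, let $e$ be the vector of ones, and let $0<\varepsilon\le1$. We call $\pi$ *$\varepsilon$-admissible*, or simply *admissible*, if $\eta_\pi(s)\ge\eta^*(s)-\varepsilon$ for all $s$. Define
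$$G_\varepsilon(s)=\sup\{g_\pi(s):\pi\text{ is admissible}\}.$$
The same definition with $\varepsilon=0$ gives the optimal bias $G_0$. The *loss* of an admissible policy at $s$ is $G_\varepsilon(s)-g_\pi(s)$.

For an integer $\tau\ge2$, the MDP is *$\tau$-Doeblin* if there is a probability row vector $\nu$ with $p_a(s,j)\ge\nu(j)/\tau$ for all $s,a,j$. We assume this through Section 5. Then
$$p_a(s,j)=\nu(j)/\tau+\gamma\,q_a(s,j),\qquad \gamma=1-1/\tau,$$
for transition probabilities $q_a$, whose matrices we write as $Q_\pi$. Put
$$R_\pi=\sum_{t\ge0}\gamma^tQ_\pi^t,\qquad x_\pi=R_\pi r_\pi,\qquad y_\pi=R_\pi x_\pi=\sum_{t\ge0}(t+1)\gamma^tQ_\pi^tr_\pi .$$
The entries of $x_\pi$ lie in $[0,\tau]$, and those of $y_\pi$ in $[0,\tau^2]$.

The unique stationary distribution is $\theta_\pi=\nu R_\pi/\tau$, and $(I-P_\pi)x_\pi=r_\pi-(\nu x_\pi/\tau)e$. Hence the gain is a constant, and
$$\eta_\pi=\nu x_\pi/\tau,\qquad g_\pi=x_\pi-(\theta_\pi x_\pi)e=x_\pi-(\nu y_\pi/\tau)e. \tag{2}$$
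This reduction of the gain to a discounted value goes back to (Ross, 1968).

Let $m\ge0$ be the least integer with $\gamma^{m+1}\le1/2$, and define
$$W=\sum_{t\ge0}|t-m|\gamma^t=m\tau+\gamma\tau^2(2\gamma^m-1). \tag{3}$$
As $\tau\to\infty$, we have $m/\tau\to\ln2$ and $\gamma^m\to1/2$, so $W/\tau^2\to\ln2$. We also have
$$m+1\le\tau,\qquad \tau^2/4\le W\le\gamma\tau^2. \tag{4}$$
The first inequality follows from $\gamma^\tau<1/2$. For the second, the terms of (3) with $t>m$ sum to $\gamma^{m+1}\tau^2\ge\tau^2/4$. For the third, $m$ is a median of the weights $\gamma^t$, so $W\le\sum_t t\gamma^t$.

## 3. BIAS DIFFERENCE

Let $h=\max_\pi x_\pi$ be the optimal $\gamma$-discounted value for the transitions $q_a$. It is attained at all states by a deterministic policy $d^*$. Define
$$\Delta(s,a)=h(s)-r(s,a)-\gamma\sum_jq_a(s,j)h(j)\ge0,$$
and let $\Delta_\pi$ be the corresponding vector under $\pi$. Set
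$$C_\pi=R_\pi\Delta_\pi=h-x_\pi,\qquad F_\pi=\theta_\pi h,\qquad \ell_\pi=\theta_\pi\Delta_\pi=\nu C_\pi/\tau=\eta^*-\eta_\pi .$$
Thus $C_\pi\ge0$, and $\pi$ is admissible if and only if $\ell_\pi\le\varepsilon$.

**Lemma 1.** For any policies $\pi$ and $\pi'$,
$$g_{\pi'}-g_\pi=(F_\pi-F_{\pi'})e+(C_\pi-C_{\pi'})+(\theta_{\pi'}C_{\pi'}-\theta_\pi C_\pi)e. \tag{5}$$
If $\pi$ is admissible, then $0\le\theta_\pi C_\pi\le\tau\varepsilon(2+\ln(1/\varepsilon))$.

*Proof.* Substituting $x_\pi=h-C_\pi$ in (2) gives (5). Next, $\gamma Q_\pi C_\pi=C_\pi-\Delta_\pi\le C_\pi\le\tau e$. For admissible $\pi$ this implies $\gamma^t\nu Q_\pi^tC_\pi\le\tau\min(\varepsilon,\gamma^t)$, so
$$\theta_\pi C_\pi\le\sum_{t\ge0}\min(\varepsilon,\gamma^t).$$
Each of the first $\lceil\tau\ln(1/\varepsilon)\rceil$ terms is at most $\varepsilon$, and the others sum to at most $\tau\varepsilon$. □

For gain-optimal policies of an ergodic MDP, $C_\pi=C_{\pi'}=0$, and (5) reduces to equation (31) of (Cao & Zhang, 2005). In general, let $F_{\min}$ be the minimum of $F_\pi$ over admissible policies. Lemma 1 gives, for every admissible $\pi$,
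$$G_\varepsilon(s)-g_\pi(s)\le(F_\pi-F_{\min})+C_\pi(s)+\tau\varepsilon(2+\ln(1/\varepsilon)). \tag{6}$$

We must therefore balance the steady-state cost $F_\pi$ against the transient cost $C_\pi(s)$. For $N\ge0$, define
$$f_N=\min_\pi R_\pi(h+N\Delta_\pi)=\min_\pi\,(R_\pi h+NC_\pi). \tag{7}$$
This is a discounted MDP with costs $h(s)+N\Delta(s,a)$. A policy attaining the minimum at all states is called *$N$-optimal*. Each component of $f_N$ is concave and nondecreasing in $N$. The next lemma bounds its total increase.

**Lemma 2.** If $N'\ge N\ge m+1$, then $f_{N'}-f_N\le We$.

*Proof.* Since $C_{d^*}=0$, we have $f_{N'}\le R_{d^*}h=y_{d^*}$. Let $\pi$ be $N$-optimal. From $h\ge x_\pi$ and $C_\pi\ge0$,
$$f_N\ge y_\pi+(m+1)(x_{d^*}-x_\pi).$$
Subtracting gives
$$f_{N'}-f_N\le\sum_{t\ge0}(t-m)\gamma^t\,(Q_{d^*}^tr_{d^*}-Q_\pi^tr_\pi).$$
The vectors in parentheses have entries in $[-1,1]$, so the lemma follows from (3). □

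## 4. APPROXIMATION ALGORITHM

Fix an integer $n\ge1$. Put $\sigma_0=2\sqrt{W/\varepsilon}/(n+1)$, and choose a rational $\sigma\in[\sigma_0,(1+\sqrt\varepsilon)\sigma_0]$. Let
$$N_i=m+1+i\sigma\quad(0\le i\le n),\qquad \Phi(N)=\nu f_N/\tau=\min_\pi(F_\pi+N\ell_\pi).$$
The *Bias Approximation Algorithm* for an initial state $s$ is as follows.

1. Compute $h$ and $\Delta$.
2. Find $N^*\ge0$ maximizing $\Phi(N)-N\varepsilon$. If $N^*>0$, find an $N^*$-optimal policy $\pi^*$ with $\ell_{\pi^*}=\varepsilon$.
3. For $i=1,\dots,n$, set $\pi_i=\pi^*$ if $N_i\le N^*$. Otherwise, let $\pi_i$ be any $N_i$-optimal policy.
4. Return the $\pi_i$ with the largest bias at $s$.

Step 2 is the usual Lagrangian treatment of a constrained MDP (Altman, 1999).

**Lemma 3.** The algorithm runs in time polynomial in $n$ and the input length. Each $\pi_i$ is admissible and minimizes $F_\pi+N_i\ell_\pi$ over admissible policies.

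*Proof.* We obtain $N^*$ by maximizing $\nu f/\tau-N\varepsilon$ over $(f,N)$, subject to $N\ge0$ and
$$f(s)\le h(s)+N\Delta(s,a)+\gamma\sum_jq_a(s,j)f(j)\quad\text{for all }s,a.$$
This linear program is feasible, and it is bounded because $f\le f_N\le y_{d^*}$.

If $\pi$ is $N$-optimal, then
$$(N-N^*)\ell_\pi\le\Phi(N)-\Phi(N^*)\le(N-N^*)\varepsilon .$$
Hence $\ell_\pi\le\varepsilon$ when $N>N^*$, and $\ell_\pi\ge\varepsilon$ when $N<N^*$. This proves the claims about $\pi_i$ when $N_i>N^*$.

Suppose $N^*>0$, and let $N$ tend to $N^*$ from each side. There are finitely many deterministic policies, so we obtain one $N^*$-optimal policy with $\ell\le\varepsilon$ and one with $\ell\ge\varepsilon$. The $N^*$-optimal policies are those that use only minimizing actions in the optimality equation of (7). Their state-action frequencies form a polytope on which $\ell$ is linear. Thus $\pi^*$ exists and is found by linear programming. At states of frequency zero, we use any minimizing action.

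If $N_i\le N^*$ and $\pi$ is admissible, then
$$F_\pi+N_i\ell_\pi\ge\Phi(N^*)-(N^*-N_i)\varepsilon=F_{\pi^*}+N_i\varepsilon,$$
as required. The remaining steps solve discounted MDPs and linear systems. □

**Theorem 1.** For a $\tau$-Doeblin MDP and $0<\varepsilon\le1$, the algorithm returns an admissible policy whose loss at $s$ is at most
$$(1+1/n)\sqrt{W\varepsilon}+\tau\varepsilon\,(4+\ln(1/\varepsilon)). \tag{8}$$
For $n=1$, the returned policy satisfies this bound at every state.

*Proof.* We bound the average of (6) over $\pi_1,\dots,\pi_n$.

The policy $\pi_i$ is $N'$-optimal for $N'=\max(N_i,N^*)$, so $f_{N_{i-1}}\le f_{N'}-(N'-N_{i-1})C_{\pi_i}$. By concavity,
$$C_{\pi_i}\le\frac{f_{N'}-f_{N_{i-1}}}{N'-N_{i-1}}\le\frac{f_{N_i}-f_{N_{i-1}}}{\sigma}.$$
Summing and applying Lemma 2, we get
$$\sum_{i=1}^nC_{\pi_i}(s)\le W/\sigma. \tag{9}$$

Next, let $\Psi(N)$ be the minimum of $F_\pi+N\ell_\pi$ over admissible policies, and write $\ell_i=\ell_{\pi_i}\in[0,\varepsilon]$. We have $\Psi(N_1)\le F_{\min}+N_1\varepsilon$. Lemma 3 gives $\Psi(N_{j+1})\le\Psi(N_j)+\sigma\ell_j$ for $1\le j<n$. Therefore
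$$F_{\pi_i}=\Psi(N_i)-N_i\ell_i\le F_{\min}+(m+1+\sigma)\varepsilon+\sigma\sum_{j=1}^{i-1}\ell_j-i\sigma\ell_i .$$
When we sum over $i$, the coefficient of $\ell_j$ is $\sigma(n-2j)$. Since $\sum_{j\ge1}\max(n-2j,0)\le(n-1)^2/4$,
$$\sum_{i=1}^n(F_{\pi_i}-F_{\min})\le n(m+1)\varepsilon+\sigma\varepsilon(n+1)^2/4. \tag{10}$$

By (4), (6), (9) and (10), the average loss is at most
$$\frac1n\left[\frac W\sigma+\frac{\sigma\varepsilon(n+1)^2}{4}\right]+\tau\varepsilon(3+\ln(1/\varepsilon)).$$
At $\sigma=\sigma_0$, the first term equals $(1+1/n)\sqrt{W\varepsilon}$. Rounding $\sigma_0$ up to $\sigma$ adds at most $\varepsilon\sqrt W\le\tau\varepsilon$. This proves (8). The candidates do not depend on $s$, which gives the last statement. □

## 5. LOWER BOUNDS

The constructions use a choice between early and late rewards that makes Lemma 2 nearly tight. Let $\lambda_t=0$ for $t<m$ and $\lambda_t=1$ for $t>m$. Since $\gamma^{m+1}\le1/2<\gamma^m$, we can choose $\lambda_m\in[0,1]$ so that $\sum_t\gamma^t\lambda_t=\tau/2$.

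Fix $0<c\le\tau/2$. A *decision state* has two actions. Under the transitions $q_a$, each starts a deterministic path of single-action states that ends in an absorbing state. Counting the decision epoch as $t=0$, the rewards are
$$\text{late: }\lambda_t,\qquad\qquad\text{early: }(1-2c/\tau)(1-\lambda_t).$$
Changing from late to early lowers $x$ at the decision state by $c$. It lowers $y$ by an amount $W'$ with
$$W'\ge\sum_t(t+1)\gamma^t(2\lambda_t-1)=\sum_t(t-m)\gamma^t(2\lambda_t-1)=W,$$
where we used $\sum_t\gamma^t(2\lambda_t-1)=0$.

Take a set $J$ of decision states and a positive probability vector $\mu$ on $J$. Add a state $z$ that has reward zero and is absorbing under $q_a$. For $0<b\le W'/\tau$, let
$$\nu=\kappa\mu+(1-\kappa)\mathbf 1_z,\qquad\kappa=\tau b/W'.$$
Let $p_j$ be the probability of the early action at $j$, and put $\bar p=\sum_j\mu_jp_j$. By (2),
$$\eta^*-\eta_\pi=\frac{bc}{W'}\,\bar p,\qquad g_\pi(s)=x_\pi(s)+b\bar p+\text{const},\qquad x_\pi(j)=\frac\tau2-cp_j, \tag{11}$$
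where the constant does not depend on $\pi$. If $bc<W\varepsilon$, then every policy is admissible.

As a first example, let $\varepsilon\le1/2$, $b=W'/\tau$ and $c=\tau\varepsilon$. The only gain-optimal policy is always late. The always-early policy is admissible, and its bias at $z$ is larger by $W'/\tau\ge\tau/4$. So the loss of a bias-optimal policy need not vanish with $\varepsilon$.

The models can be made ergodic. Keep $q_a$ fixed and replace $\nu$ by $(1-\xi)\nu+\xi\nu_0$, where $\nu_0$ is uniform on $S$. All transition probabilities become positive. By (2), each gain changes by at most $\xi$ and each bias by at most $\xi\tau$, whatever the size of $S$. We call this the *ergodic perturbation*.

**Theorem 2.** Let $\tau\ge2$, $0<\varepsilon\le1/8$ and $\zeta>0$. There is an ergodic $\tau$-Doeblin MDP in which every policy is admissible, and every policy has loss at least $(1-\zeta)\sqrt{W\varepsilon}$ at some state.

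*Proof.* Take $k$ decision states, uniform $\mu$, and $b=c<\sqrt{W\varepsilon}$. By (4), these parameters are in the permitted ranges. By (11),
$$g_\pi(j)=\text{const}+c(\bar p-p_j).$$
The policy that is late only at $j$ achieves $c(1-1/k)$ in the last term. Every policy has $p_j\ge\bar p$ for some $j$, and so loses at least $c(1-1/k)$ there. Take $k$ large and $c$ close to $\sqrt{W\varepsilon}$, and apply the ergodic perturbation with small $\xi$. □

To obtain hardness at one given state, we use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998).

*Label Cover.* For every $\delta>0$, there are finite sets $\Lambda$ and $\Sigma$ with the following property. An instance is a bipartite graph on $U\cup V$ without isolated vertices, with a map $\rho_{uv}:\Lambda\to\Sigma$ for each edge. Labels $a_u\in\Lambda$ and $a_v\in\Sigma$ satisfy the edge if $\rho_{uv}(a_u)=a_v$. It is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\delta$.

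We convert this into a routing problem, using the partition systems of (Feige, 1998). A *routing instance* has positive probability vectors $\omega$ on a set $U$ and $\mu$ on a set $J$. It also has a distribution $\alpha_{u,a}$ on $J$ for each $u\in U$ and $a\in\Lambda$. A randomized labeling $\pi$ of $U$ produces the distribution
$$\alpha=\sum_{u,a}\omega(u)\pi(a|u)\,\alpha_{u,a}.$$

**Lemma 4.** For every $\zeta\in(0,1)$, it is NP-hard to distinguish the following cases.

(Y) For some deterministic labeling and some $J_0\subseteq J$, we have $\alpha(J_0)=0$ and $\mu(J_0)\ge1-\zeta$.

(N) For every randomized labeling and every $p\in[0,1]^J$, we have $\sum_j(\mu_j-\alpha_j)p_j\le\zeta$.

*Proof.* Take an integer $k\ge1/\zeta$ and a Label Cover instance with $\delta=\zeta^2/k$. Let $J$ consist of the triples $(v,\chi,i)$ with $v\in V$, $\chi:\Sigma\to\{1,\dots,k\}$ and $1\le i\le k$. Its size is a constant times $|V|$.

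Choose an edge $(u,v)$, a map $\chi$ and an index $i$ uniformly and independently. Let $\omega$ be the law of $u$, and $\mu$ the law of $(v,\chi,i)$. Let $\alpha_{u,a}$ be the conditional law of $(v,\chi,\chi(\rho_{uv}(a)))$ given $u$.

If a labeling satisfies all edges, then (Y) holds with $J_0=\{(v,\chi,i):i\ne\chi(a_v)\}$, whose measure is $1-1/k$.

Now suppose that no labeling satisfies more than a fraction $\delta$. Fix a randomized labeling of $U$, and let $\beta_v$ be the conditional law of $\rho_{uv}(a_u)$ given $v$. Labeling each $v$ by a most likely value of $\beta_v$ satisfies an expected fraction $E_v\|\beta_v\|_\infty$ of the edges. Hence
$$E_v\|\beta_v\|_2^2\le E_v\|\beta_v\|_\infty\le\delta.$$
For fixed $v$ and $i$ and uniform $\chi$, the variable $\beta_v(\chi^{-1}(i))$ has mean $1/k$ and variance at most $\|\beta_v\|_2^2/k$. By the Cauchy–Schwarz inequality, the total variation distance between $\alpha$ and $\mu$ is
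$$\frac12\sum_{i=1}^kE_{v,\chi}\left|\beta_v(\chi^{-1}(i))-\frac1k\right|\le\frac12\sqrt{k\delta}\le\zeta .$$
This gives (N). □

**Theorem 3.** Fix $\tau\ge2$, $0<\varepsilon\le1/8$ and $0<\zeta<1/4$. Given an ergodic $\tau$-Doeblin MDP in which every policy is admissible, and a state $s_0$, it is NP-hard to distinguish
$$G_\varepsilon(s_0)-G_0(s_0)\ge(\gamma-\zeta)\sqrt{W\varepsilon}\qquad\text{from}\qquad G_\varepsilon(s_0)-G_0(s_0)\le\zeta\sqrt{W\varepsilon}.$$
Consequently, unless P = NP, no polynomial-time algorithm guarantees a fixed loss smaller than $(1-1/\tau)\sqrt{W\varepsilon}$ at a given state.

*Proof.* Take a routing instance from Lemma 4 with parameter $\zeta'$. Use its $J$ and $\mu$ in the construction above, with a rational $c<\sqrt{W\varepsilon}/\gamma$ and $b=\gamma^2c$. By (4), $c\le\tau/2$ and $b\le W/\tau$. Also $bc<W\varepsilon$.

Add the states $s_0$ and $u\in U$, all with reward zero. Under $q_a$, state $s_0$ moves according to $\omega$. The actions at $u$ are the labels, and label $a$ moves according to $\alpha_{u,a}$. The new states cannot be reached from the support of $\nu$, so (11) still holds. Moreover,
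$$x_\pi(s_0)=\gamma^2\Big(\frac\tau2-c\sum_j\alpha_jp_j\Big).$$
Hence, for an explicit constant $B$,
$$g_\pi(s_0)=B+b\sum_j(\mu_j-\alpha_j)p_j. \tag{12}$$

A gain-optimal policy has $p=0$, so $G_0(s_0)=B$. In case (Y), the deterministic policy that uses the given labeling and is early exactly on $J_0$ has bias at least $B+(1-\zeta')b$. In case (N), every policy has bias at most $B+\zeta'b$.

Now apply the ergodic perturbation. A gain-optimal policy must then have $x_\pi=h$, so it still has $p=0$. Thus $G_0(s_0)$ changes by at most $\xi\tau$. Choose $c$ close to $\sqrt{W\varepsilon}/\gamma$, and then choose $\zeta'$ and $\xi$ small. These choices depend only on $\tau,\varepsilon,\zeta$. They keep all policies admissible and give the stated gap.

Finally, the bias of a returned policy can be computed exactly and compared with $B$. A loss guarantee below $(\gamma-2\zeta)\sqrt{W\varepsilon}$ would therefore separate the two cases when $\xi$ is small enough. Since $\zeta$ can be arbitrarily small, the last statement follows. □

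Before the perturbation, the gain depends only on $\bar p$, and the good policy in case (Y) has the known value $\bar p=1-1/k$. So the same hardness holds, in unichain models, for maximizing the bias among policies with *exactly* a prescribed gain. Lemma 2 of (Cao & Zhang, 2005) applies to every pair of such policies. Unless P = NP, it cannot yield a polynomial-time algorithm once the common gain is allowed to be suboptimal.

## 6. THE MULTICHAIN CASE

We now drop the Doeblin condition. A policy *mixes in time $T$* if $\|P_\pi^T-P_\pi^*\|\le1/2$ in the maximum absolute row sum norm. Here $P_\pi^T$ is the $T$th power. Several recurrent classes are allowed. In a $\tau$-Doeblin MDP, every policy mixes in time $2\tau$.

Let $v_\pi^N$ be the discounted value of $\pi$ in the original MDP with discount factor $1-1/N$. The next lemma is a quantitative form of the classical expansion in (Miller & Veinott, 1969).

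**Lemma 5.** If $\pi$ mixes in time $T$ and $N\ge1$, then $\|g_\pi\|_\infty\le2T$ and $\|N\eta_\pi+g_\pi-v_\pi^N\|_\infty\le3T^2/N$.

*Proof.* Put $u_t=P_\pi^tr_\pi-\eta_\pi$. Then $\|u_t\|_\infty\le1$ and $u_{t+T}=(P_\pi^T-P_\pi^*)u_t$, so $\|u_t\|_\infty\le2^{-\lfloor t/T\rfloor}$. The first bound follows from $g_\pi=\sum_tu_t$. The second expression is the norm of $\sum_t(1-(1-1/N)^t)u_t$, which is at most $N^{-1}\sum_t t\,2^{-\lfloor t/T\rfloor}\le3T^2/N$. □

**Theorem 4.** Let $0<\varepsilon\le1$ and $T$ be given.

(a) Suppose all deterministic policies mix in time $T$, and let $K\ge1$. In polynomial time we can find a deterministic $K\varepsilon$-admissible policy $d$ such that
$$g_d\ge g_\pi-12T\max(1/K,\sqrt\varepsilon)\,e$$
for every $\varepsilon$-admissible policy $\pi$ that mixes in time $T$.

(b) Suppose all policies, including randomized ones, are unichain and mix in time $T$. In polynomial time we can find an $\varepsilon$-admissible policy with loss at most $6T\sqrt\varepsilon$ at every state.

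*Proof.* For $N\ge T$, let $d$ be a deterministic policy maximizing $v^N$. For any $\pi$ that mixes in time $T$, Lemma 5 gives
$$N\eta_d+g_d\ge N\eta_\pi+g_\pi-(6T^2/N)e. \tag{13}$$
Taking first a deterministic gain-optimal $\pi$ and then an admissible one, we obtain
$$\eta^*-\eta_d\le(10T/N)e,\qquad g_\pi-g_d\le(N\varepsilon+6T^2/N)e. \tag{14}$$
Part (a) follows with $N=\lceil10T/\min(K\varepsilon,\sqrt\varepsilon)\rceil$.

For (b), first try $N=\lceil2T/\sqrt\varepsilon\rceil$. If $d$ is admissible, (14) suffices. Otherwise, note that the policy for $N=\lceil10T/\varepsilon\rceil$ is admissible. Bisection gives $2T/\sqrt\varepsilon\le N^-<N^+$ with $N^+(N^+-N^-)\le T\sqrt\varepsilon$, such that the corresponding policy $d^-$ is inadmissible and $d^+$ is admissible.

Since rewards lie in $[0,1]$, optimal values and optimal action values are nondecreasing and 1-Lipschitz in $N$. The actions of $d^-$ therefore miss the maximum in the optimality equation for $N^+$ by at most $N^+-N^-$. So every statewise mixture $\pi_q=(1-q)d^++qd^-$ is within $T\sqrt\varepsilon$ of optimal for $v^{N^+}$.

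By the gain difference formula $\eta'-\eta=\theta'[(r'-r)+(P'-P)g]$, the gain of $\pi_q$ is $(1+4T)$-Lipschitz in $q$. A second bisection finds an admissible $\pi_q$ with gain at most $\eta^*-\varepsilon+T\sqrt\varepsilon/N^+$. Inequality (13) holds for $\pi_q$ and $N^+$ with an extra error $T\sqrt\varepsilon$. Hence the loss of $\pi_q$ is at most $2T\sqrt\varepsilon+6T^2/N^+\le5T\sqrt\varepsilon$. □

Part (a) recovers the square-root law by enlarging the tolerance from $\varepsilon$ to $\sqrt\varepsilon$. Some enlargement is necessary.

**Theorem 5.** Fix $T\ge4$ and $0<\varepsilon\le1/4$.

(a) There is an MDP in which every policy reaches an absorbing state within $T$ steps, and every admissible policy has loss at least $T/100$ at some state.

(b) For MDPs in which every policy reaches an absorbing state within $T$ steps, it is NP-hard to find an admissible policy with loss at most $T/100$ at a given state.

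(c) Let $K$ be an integer with $1\le K<T$ and $(K+1)\varepsilon\le1/2$. There is an MDP whose deterministic policies mix in time $T$, with the following property. Every deterministic $K\varepsilon$-admissible policy has, at some state, a bias at least $T/(8K)$ below that of some deterministic $\varepsilon$-admissible policy.

*Proof.* For (a) and (b), put $L=T-3$ and $b=L/12\ge T/48$. Take absorbing states $z_i$ with rewards $1/2-i\varepsilon$, for $i=0,1,2$. For $i=1,2$, let path $i$ consist of $L$ single-action states leading to $z_i$. Its rewards exceed that of $z_i$ by $(b-\varepsilon)/L$ if $i=1$, and by $1/2$ if $i=2$. All these rewards lie in $[0,1]$. The first states of the two paths have biases $b-\varepsilon$ and $6b$.

Given a routing instance, add the following states, each with reward $1/2$.

- At $j\in J$, the passive action moves to $z_0$, and the active action enters path 1.
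- At $u\in U$, an action consists of a label $a$ and a mode, passive or active. With probability $1/2$ the process moves according to $\alpha_{u,a}$. Otherwise it moves to $z_0$ in the passive mode, and enters path 2 in the active mode.
- The state $s_0$ moves according to $(\omega+\mu)/2$.

Every policy is absorbed within $T$ steps, and the optimal gain at the added states is $1/2$. Let $p_j$ and $p_u$ be the probabilities of being active, and put $o_u=\sum_{a,j}\pi(a|u)\alpha_{u,a}(j)p_j$. The gain deficits at $j$ and $u$ are $\varepsilon p_j$ and $\varepsilon(p_u+o_u/2)$, and the deficit at $s_0$ is an average of these. So a policy is admissible exactly when $p_u+o_u/2\le1$ for all $u$. For such a policy, (1) gives
$$g_\pi(j)=bp_j,\qquad g_\pi(u)=\varepsilon\Big(p_u+\frac{o_u}2\Big)+3bp_u+\frac{bo_u}2\le\varepsilon+3b-bo_u. \tag{15}$$
Equality holds when $p_u=1$ and $o_u=0$.

For (a), let $U=\{u\}$ and $J=\{j\}$. Then $o_u=p_j$, $G_\varepsilon(u)=\varepsilon+3b$ and $G_\varepsilon(j)=b$. The losses at $u$ and $j$ are at least $bp_j$ and $b(1-p_j)$. One of them is at least $b/2\ge T/96$.

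For (b), put $B=3(\varepsilon+b)/2$. By (1) and (15), every admissible policy satisfies
$$g_\pi(s_0)\le B+\frac b2\sum_j(\mu_j-\alpha_j)p_j .$$
In case (N) of Lemma 4, this is at most $B+\zeta b/2$. In case (Y), use the given labeling and be active exactly on $U\cup J_0$. This policy is admissible and has $g_\pi(s_0)\ge B+b/2-\zeta(b+\varepsilon)/2$. For small $\zeta$ the gap exceeds $T/100$.

For (c), put $L=\lfloor T/(K+1)\rfloor\ge T/(4K)$, and take stages $0,\dots,K+1$. At stage $i$ one may stay, with reward $1/2-i\varepsilon$. If $i\le K$, one may instead advance to stage $i+1$ along a path that pays reward 1 for $L$ epochs. Every deterministic policy comes to rest within $T$ steps.

The policy that advances only at stage $i$ is $\varepsilon$-admissible and has bias at least $L/2$ there. A deterministic $K\varepsilon$-admissible policy must stay at some stage $i\le K$, and its bias there is zero. □

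## 7. CONCLUSION

Bias optimality extends to a positive gain tolerance only approximately. For $\tau$-Doeblin MDPs, and unless P = NP, Theorems 1 and 3 identify the best polynomial-time error at a given state as $(1+o(1))\tau\sqrt{\varepsilon\ln2}$ when $\varepsilon\to0$ and $\tau\to\infty$. The multichain case, which behaves like the ergodic case at $\varepsilon=0$, has a worst-case error proportional to the mixing time for arbitrarily small positive $\varepsilon$.

Two constants remain open. For fixed $\tau$, the leading constants in Theorems 1 and 3 differ by the factor $1-1/\tau$. When one policy must serve all states, Theorems 1 and 2 place the coefficient of $\sqrt{W\varepsilon}$ between 1 and 2. We also do not know whether the rate $T/K$ in Theorem 5(c) is necessary for randomized policies.
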